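# The Complexity of Distortion-Based Policy Optimization for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based policy optimization turns a risk criterion into a sequence of mean-based updates. In this work, we determine for every distortion risk measure how much harder than the mean it can be. To each distortion function $w$ we attach a number $d(w)$ that counts the points at which $w$ fails to be concave. Any mean-based algorithm with square-root regret can be converted into one that finds a globally $\varepsilon$-optimal policy in $\tilde O(\varepsilon^{-2-d(w)})$ episodes, and in the worst case no algorithm of any kind achieves a smaller exponent. Apart from risk-neutral and risk-seeking criteria, the quantile is thus the only distortion risk measure that is as easy as the mean. Conditional value-at-risk needs $\varepsilon^{-3}$ episodes, and the usual smooth non-concave distortions need $\exp(\Theta(\varepsilon^{-1/2}))$. The same number governs computation. Under the non-uniform exponential time hypothesis, planning in a known Markov decision process has a fully polynomial approximation scheme if and only if $d(w)$ is finite.

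## 1. Introduction

Most algorithms for reinforcement learning (RL) maximize an expectation. In finance and operations, decisions are often judged by the lower tail of the cumulative reward instead. The common criteria are quantiles, also called value-at-risk (VaR), conditional value-at-risk (CVaR), and more general weighted averages of quantiles, known as distortion risk measures. It would be convenient to optimize all of them with the algorithms already built for the mean.

Jiang, Hu and Peng [1] did this for one quantile. Their Quantile-Based Policy Optimization (QPO) applies a mean-based policy gradient to the indicator that the reward exceeds a threshold, while a second recursion adjusts the threshold. They proposed two directions for further work: replacing the quantile by a general distortion risk measure, and replacing the policy gradient by stronger algorithms.

In this paper, we treat both directions together. Suppose that mean-based RL has regret of order $\sqrt K$ over $K$ episodes in some class of environments. We ask how many episodes are then needed to find a globally $\varepsilon$-optimal policy for a given distortion risk measure. The table lists some cases of the answer. Each entry is both an upper bound and a worst-case lower bound.

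| Criterion | Episodes |
|---|---|
| Mean, or any concave (risk-seeking) distortion | $\tilde\Theta(\varepsilon^{-2})$ |
| One quantile | $\tilde\Theta(\varepsilon^{-2})$ |
| CVaR, mean–CVaR, mean–VaR, trimmed mean | $\tilde\Theta(\varepsilon^{-3})$ |
| Weighted average of $k$ quantiles | $\tilde\Theta(\varepsilon^{-k-1})$ |
| Weighted average of $k$ CVaRs | $\tilde\Theta(\varepsilon^{-k-2})$ |
| Gini, risk-averse Wang, inverse-S Prelec or Tversky–Kahneman | $\exp(\Theta(\varepsilon^{-1/2}))$ |

Theorem 1 gives the exponent for every distortion, and Theorem 2 treats the cases in which it is infinite. The upper bounds use the mean-based algorithm as a black box. They require no density of the reward and no concavity in a policy parameter. The lower bounds are information-theoretic and apply to all algorithms.

In particular classes, such as tabular models, fewer episodes may suffice. Theorem 3 shows that the same price is then paid in running time, even when the model is known and the agent makes only two decisions.

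CVaR is usually regarded as the tractable substitute for VaR, so the order of the table may be surprising. The reason is that randomizing between policies averages their distribution functions. Two policies with a high quantile always have a mixture with a high quantile. This fails for CVaR, and it can fail in as many independent directions as the distortion has points of non-concavity.

## 2. Related Work

### 2.1 Mean-based RL

Square-root regret against rewards that change between episodes is available for tabular models [6] and, through policy optimization, for linear models [7]. Reaching a convex set of outcomes by reweighting a linear objective goes back to Blackwell [8]. It was related to no-regret learning in [9] and applied to RL in [10]. The inner loop of our algorithm is an instance of this method.

### 2.2 Gradient Methods for Risk Measures

QPO is analyzed further in [2]. Stochastic approximation methods for distortion risk measures are developed in [3, 4], and for cumulative prospect theory in [5]. These results concern stationary points, or obtain global optimality from a convexity assumption on the parameterized objective.

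### 2.3 Risk-sensitive RL

Optimizing a quantile by bisection on a threshold appears in [11], and our outer loop follows that idea. CVaR and spectral risk measures can be optimized by combining dynamic programming with an outer search over a number [12] or over a function [13]. Optimistic algorithms attain square-root regret for Lipschitz distortions in tabular models, given a planning oracle [14]. The reductions of [15] for optimized certainty equivalents use more than a regret bound, such as optimistic value estimates or a finite set of returns. Rank-dependent utility is NP-hard to optimize in decision trees when the weighting function is part of the input [16]. The behavior of distortion functionals under mixing is studied in [17, 18], where quantiles already appear as an exceptional case [18].

Our lower bounds use a midpoint argument similar to the hiding sets of [19], and the standard change of measure for bandits [20]. The exponent $d+2$ is familiar from continuum-armed bandits [21]. To our knowledge, the classification of distortions, the matching lower bounds, the rate $\exp(\Theta(\varepsilon^{-1/2}))$ and the planning dichotomy are new.

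Section 3 formulates the problem, and Section 4 presents the algorithm. Sections 5 and 6 analyze sample and computation complexity, and Section 7 concludes.

## 3. Problem Formulation and Preliminaries

### 3.1 Markov Decision Process

We consider finite-horizon Markov decision processes (MDPs) with nonnegative rewards and total reward $R\in[0,1]$. Policies may be randomized and may depend on the history. The survival function of a policy $\pi$ is $S^\pi(r)=P^\pi(R>r)$. Drawing one of finitely many policies at the start of an episode is again a policy, and its survival function is the corresponding average. A *class* is a set of MDPs with common states, actions and horizon.

### 3.2 Mean-based Criterion for RL

A *utility* is a nondecreasing function $u:[0,1]\to[0,1]$. Maximizing $\mathbb E^\pi u(R)$ is a mean-based problem once the accumulated reward is added to the state. For example, each step of QPO is a mean-based step for the utility $\mathbf 1\{r>q\}$, where $q$ is the current threshold.

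A *learner* receives a utility $u_t$ in episode $t$, runs a policy $\pi_t$, and observes the trajectory. The utility may depend on earlier episodes. For $B\ge1$, a class is *$B$-learnable* if, for all $K\ge2$ and $\xi\in(0,1)$, some learner satisfies

$$\sup_\pi\sum_{t=1}^K\big(\mathbb E^\pi u_t(R)-\mathbb E^{\pi_t}u_t(R)\big)\le B\sqrt{K\log(K/\xi)}\tag{1}$$

with probability at least $1-\xi$, in every MDP of the class and for every rule of choosing the utilities.

### 3.3 Distortion-based Criterion for RL

A *distortion* is a nondecreasing right-continuous function $w$ on $[0,1]$ with $w(0)=0$ and $w(1-)=w(1)=1$. We set $w(s)=1$ for $s>1$. The criterion and its optimal value are

$$\rho(S)=\int_0^1w(S(r))\,dr,\qquad \rho^*=\sup_\pi\rho(S^\pi).$$

The mean has $w(s)=s$, the upper $\alpha$-quantile has $w(s)=\mathbf 1\{s\ge1-\alpha\}$, and CVaR has $w(s)=(s-1+\alpha)_+/\alpha$. We call $w$ a *step function* if it takes finitely many values. In that case $\rho$ is a finite weighted average of quantiles.

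A policy is *$\varepsilon$-optimal* if

$$\rho(S^\pi+\varepsilon)\ge\rho^*-\varepsilon.\tag{2}$$

For a quantile, (2) compares the $(\alpha+\varepsilon)$-quantile of $\pi$ with the best $\alpha$-quantile. This tolerance in the level takes the place of a density assumption. The ordinary condition $\rho(S^\pi)\ge\rho^*-\varepsilon$ implies (2), so our lower bounds apply to it as well. For Lipschitz $w$, the two conditions agree up to a constant factor in $\varepsilon$.

Let $N_w(\varepsilon,B)$ be the least $N$ with the following property. For every $B$-learnable class, some algorithm uses $N$ episodes and, in each MDP of the class, outputs an $\varepsilon$-optimal policy with probability at least $3/4$.

A point of $[0,1]$ is a *kink* if $w$ is concave on no neighborhood of it in $[0,1]$. Jumps, convex corners and points where $w''>0$ are kinks. Concave corners are not. If $w$ has $k\in\{0,1,\dots,\infty\}$ kinks, define

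$$d(w)=\begin{cases}k-1,&\text{if $w$ is a step function},\\ k,&\text{otherwise}.\end{cases}$$

When $k$ is finite, all kinks lie in $(0,1)$, because $w$ is continuous at $0$ and $1$.

Throughout, $c$ and $C$ denote positive constants that may depend on $w$.

## 4. Distortion-Based Policy Optimization

### 4.1 Convex Targets

Let $M=\lceil4/\varepsilon\rceil$. We describe a policy by the nonincreasing vector with entries $x^\pi_i=P^\pi(R\ge i/M)$, $i=1,\dots,M$, and set $\rho_M(x)=\frac1M\sum_iw(x_i)$. On $[\frac{i-1}M,\frac iM)$ we have $x_i^\pi\le S^\pi\le x^\pi_{i-1}$, where $x_0^\pi=1$. Hence, for $a\ge0$,

$$\rho_M(x^\pi+a)\le\rho(S^\pi+a),\qquad \rho(S^\pi)\le\rho_M(x^\pi)+1/M.\tag{3}$$

A *sheet* is a function $\phi(x)=\frac1M\sum_i\phi_i(x_i)$, where each $\phi_i$ is continuous and concave on a closed subinterval of $[0,1]$ and satisfies $\phi_i\le w$ there. Replacing $\phi_i$ by its running maximum preserves these properties. We may therefore assume that $\phi_i$ is nondecreasing on a domain $[\ell_i,1]$.

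A family of sheets is *adequate* if every nonincreasing $x\in[0,1]^M$ lies in the domain of a sheet with $\phi(x)\ge\rho_M(x)-\varepsilon/4$.

Fix a finite adequate family. For $v\in[0,1]$, let $\mathcal Z_v$ consist of the inclusion-maximal nonempty sets of the form $\{x:\phi(x)\ge v-\varepsilon/4\}$. These *targets* are compact and convex, and $\rho_M\ge v-\varepsilon/4$ on each of them. Together they cover all nonincreasing $x$ with $\rho_M(x)\ge v$.

### 4.2 Reaching a Target with a Mean-based Learner

To reach a target $Z$, we maintain a probability vector $p_t$ on the $M$ thresholds, starting from the uniform vector. The learner receives

$$u_t(r)=\sum_ip_{t,i}\mathbf 1\{r\ge i/M\}.$$

After observing the total reward $R_t$, we set $X_{t,i}=\mathbf 1\{R_t\ge i/M\}$ and update

$$z_t\in\arg\min_{z\in Z}\langle p_t,z\rangle,\qquad p_{t+1,i}\propto p_{t,i}\exp\big(\beta(z_{t,i}-X_{t,i})\big),\tag{4}$$

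where $\beta=\sqrt{2\log M/K}$. As in the quantile recursion of QPO, the update compares a desired probability with an observed indicator.

**Algorithm 1: Distortion-Based Policy Optimization**

1. **Input:** a learner, an adequate family of sheets, and a run length $K$.
2. **Initialize:** $v_-=0$, $v_+=1$, and an arbitrary policy $\hat\pi$.
3. Repeat $\lceil\log_2M\rceil$ times:
   - Set $v=(v_-+v_+)/2$.
   - For each $Z\in\mathcal Z_v$, run a fresh learner for $K$ episodes with recursion (4). The run *succeeds* if $\hat x=\frac1K\sum_tX_t$ satisfies $\rho_M(\hat x+\varepsilon/2)\ge v-\varepsilon/4$.
   - If some run succeeds, set $v_-=v$ and let $\hat\pi$ be the uniform mixture of its $K$ policies. Otherwise set $v_+=v$.
4. **Output:** $\hat\pi$.

## 5. Sample Complexity Analysis

Theorem 1 below holds for every distortion. The following assumptions are used only where they are named.

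**A1:** $w=g+f$, where $f$ is concave and $g$ is convex, nondecreasing and Hölder continuous.

**A2:** On some open interval, $w$ is twice continuously differentiable and $w''>0$.

**A3:** $w$ is Lipschitz continuous.

The distortions in the last row of the table satisfy A1 and A2. For an inverse-S distortion, take $g$ to be zero up to the inflection point, and $w$ minus its tangent at that point afterwards.

Under A3, the *gap* of a closed interval is the largest difference between $w$ and its concave envelope on that interval. Let $k_w(\eta)$ be the least number of consecutive intervals of gap at most $\eta$ that cover $[0,1]$.

### 5.1 Upper Bounds

**Lemma 1.** *If $|\mathcal Z_v|\le J$ for all $v$, then for $\varepsilon\le1/2$,*
$$N_w(\varepsilon,B)\le C\,JB^2\varepsilon^{-2}\log(1/\varepsilon)\log(BJ/\varepsilon).$$

*Proof.* Let $\xi^{-1}=4(M+2)J\lceil\log_2M\rceil$ and $\zeta=\sqrt{\log(K/\xi)/K}$. Choose $K\le CB^2\varepsilon^{-2}\log(BJ/\varepsilon)$ such that $(B+3)\zeta\le\varepsilon/2$.

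By the Azuma–Hoeffding inequality and a union bound, with probability at least $3/4$ every run satisfies (1) and

$$\frac1K\sum_t\langle p_t,x^{\pi_t}-X_t\rangle\le\zeta,\qquad \frac1K\sum_tx_i^{\pi_t}\ge\hat x_i-\zeta\quad\text{for all }i.\tag{5}$$

We work on this event.

Suppose that $\rho_M(x^\pi)\ge v$ for some $\pi$, and consider a run whose target $Z$ contains $x^\pi$. The regret bound for exponential weights [22, Theorem 2.2], with gains in $[-1,1]$, gives

$$\max_i\sum_t(z_{t,i}-X_{t,i})\le\sum_t\langle p_t,z_t-X_t\rangle+\sqrt{2K\log M}.$$

By the choice of $z_t$, we have $\langle p_t,z_t\rangle\le\langle p_t,x^\pi\rangle=\mathbb E^\pi u_t(R)$. So (1) and (5) bound the right side by $(B+3)K\zeta$. Thus $\hat x+\varepsilon/2$ dominates $\frac1K\sum_tz_t$ coordinatewise. This average lies in $Z$, so the run succeeds. It follows that $\sup_\pi\rho_M(x^\pi)\le v_+$ throughout.

By (5), the mixture of any successful run satisfies $\rho_M(x^{\hat\pi}+\varepsilon)\ge v-\varepsilon/4$. Hence $\rho_M(x^{\hat\pi}+\varepsilon)\ge v_--\varepsilon/4$ throughout. At termination $v_+-v_-\le1/M$, and (3) gives

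$$\rho(S^{\hat\pi}+\varepsilon)\ge\rho^*-2/M-\varepsilon/4\ge\rho^*-\varepsilon.\qquad\square$$

**Lemma 2.** *There is an adequate family*

1. *with at most $(M+1)^{d+1}$ sheets and $|\mathcal Z_v|\le(M+1)^{d}$, if $d=d(w)<\infty$;*
2. *with at most $\exp(C\varepsilon^{-1/2})$ sheets, under A1;*
3. *with at most $(M+1)^{k_w(\varepsilon/4)}$ sheets, under A3.*

*Proof.* (1) Let $c_1<\dots<c_k$ be the kinks, and put $c_0=0$ and $c_{k+1}=1$. On $[c_j,1]$ define $w_j(s)=\min\{w(s),w(c_{j+1}-)\}$. This function is continuous and concave, and it equals $w$ on $[c_j,c_{j+1})$. Also $w_k(1)=w(1)$.

For each nonincreasing sequence $j(1),\dots,j(M)$ in $\{0,\dots,k\}$, take the sheet with $\phi_i=w_{j(i)}$. Every nonincreasing $x$ has such a sheet with $\phi(x)=\rho_M(x)$. A sequence is determined by the counts $n_l=\#\{i:j(i)\ge l\}$, $l=1,\dots,k$. So there are at most $(M+1)^k$ sheets.

If $w$ is a step function, each $w_j$ is constant, and a nonempty target is the whole box $\prod_i[c_{j(i)},1]$. Two boxes with the same $n_1,\dots,n_{k-1}$ are nested. Hence at most $(M+1)^{k-1}$ targets are maximal.

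(2) Let $2a\in(0,1]$ be a Hölder exponent of $g$, and let $g'$ be its right derivative. Convexity gives $0\le g'(s)\le C(1-s)^{2a-1}$. Regarding $dg'$ as a measure on $(0,1)$, define

$$\psi(s)=\int_{(0,s]}(1-r)^{1-a}\,dg'(r)+\int_0^s(1-r)^{a-1}\,dr.$$

This function is nondecreasing and right-continuous. It is bounded, because by Fubini's theorem its first term is at most $\int_0^1(1-r)^{-a}g'(r)\,dr<\infty$.

For $r\le s$ with $r<1$, we have $s-r\le(1-r)^{1-a}\int_r^s(1-t)^{a-1}dt$. Therefore, for $\ell\le s$ with $\ell<1$,

$$0\le g(s)-g(\ell)-g'(\ell)(s-\ell)=\int_{(\ell,s]}(s-r)\,dg'(r)\le\big(\psi(s)-\psi(\ell)\big)^2.\tag{6}$$

For any probability measure, the monotone functions with values in $[0,1]$ can be covered by $\exp(C/\eta)$ brackets of $L^2$-width $\eta$ [23, Theorem 2.7.5]. Apply this to the uniform measure on $\{1,\dots,M\}$. The vectors $(\psi(x_i))_i$ with $x$ nonincreasing are then covered by $\exp(C\varepsilon^{-1/2})$ boxes whose mean squared side length is at most $\varepsilon/4$.

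For each box that is used, let $\ell_i$ be the infimum of $x_i$ over the vectors $x$ that it covers. By right-continuity, $(\psi(\ell_i))_i$ lies in the box. On $[\ell_i,1]$ set

$$\phi_i(s)=f(s)+g(\ell_i)+g'(\ell_i)(s-\ell_i),$$

omitting the last term if $\ell_i=1$. By (6), these sheets form an adequate family.

(3) Argue as in (1) with the $k_w(\varepsilon/4)$ intervals. On each of them use the concave envelope of $w$ minus $\varepsilon/4$. $\square$

### 5.2 Lower Bounds

We construct many reward distributions of equal value whose mixtures are all worse. A given utility can single out at most one of them, but the risk criterion requires all of them to be examined.

For $[a,b]\subset(0,1)$ put $\Delta=w(b)-w(a)$. The interval has *depth* $\delta\in\mathbb R$, with constant $\Lambda<\infty$, if

$$w\big(a+t(b-a)+\varepsilon\big)\le w(a)+t\Delta-\delta t(1-t)+\Lambda\varepsilon\qquad\text{for all }t\in[0,1],\ \varepsilon\ge0.\tag{7}$$

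Taking $\varepsilon=0$ and $t\downarrow0$ shows that $\delta\le\Delta\le1$.

**Lemma 3.**

1. *Every neighborhood of a kink in $(0,1)$ contains an interval of positive depth.*
2. *Suppose that $w$ has finitely many kinks and is not a step function. Then some closed interval $I^*\subset(0,1)$ without kinks contains, for every $\eta>0$, arbitrarily many disjoint intervals with $\Delta>0$ and depth $-\eta\Delta$.*
3. *Under A3, for small $\eta$ there are at least $k_w(\eta)/2-1$ disjoint intervals of depth $c\eta/\log(1/\eta)$, with $\Lambda$ equal to the Lipschitz constant of $w$.*

*Proof.* (1) The neighborhood contains points $a_0<s<b_0$ such that $w(s)$ lies strictly below the chord over $[a_0,b_0]$. Since $w$ is right-continuous and differentiable almost everywhere, we may move $b_0$ slightly to the right and assume that $w$ is differentiable there.

For small $\kappa>0$, the function $w(r)-\kappa r^2$ also lies strictly below its chord at $s$. It is upper semicontinuous. Hence its concave envelope on $[a_0,b_0]$ is attained at $s$ by a chord with endpoints $a<s<b$, and the line through this chord dominates the function on $[a_0,b_0]$.

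Adding back $\kappa r^2$ gives a parabola that dominates $w$ on $[a_0,b_0]$ and agrees with it at $a$ and $b$. The parabola is Lipschitz on $[0,1]$, and $w(b_0+r)\le w(b_0)+Cr$ for $r\ge0$. So (7) holds with $\delta=\kappa(b-a)^2$.

(2) Some concave piece of $w$ is not constant. Choose $I^*$ in its interior so that the slopes of $w$ near $I^*$ are positive and bounded. On a small enough interval $[a,b]$ around any interior point of differentiability, all slopes agree up to a factor $1+\eta$.

At $s=a+t(b-a)$, the excess of $w$ over its chord equals $t(1-t)(b-a)$ times the difference of the slopes on $[a,s]$ and $[s,b]$. This is at most $\eta\Delta t(1-t)$. Since $w$ is bounded, and Lipschitz near $I^*$, (7) follows.

(3) Cut $[0,1]$ from the left into intervals of gap exactly $\eta$, followed by a last interval of gap at most $\eta$. There are at least $k_w(\eta)$ of them. Keep the even-numbered ones, except the last interval.

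In a kept interval, let $s$ attain the gap. Define

$$V(\kappa)=\max_{a\le s\le b}\big\{\operatorname{chord}_{a,b}(s)-w(s)-\kappa(s-a)(b-s)\big\}\ge0,$$

where $a$ and $b$ range over the interval. Then $V(\eta)\ge3\eta/4$. The Lipschitz bound gives $\operatorname{chord}_{a,b}(s)-w(s)\le\frac\Lambda2\sqrt{(s-a)(b-s)}$, so $V(\kappa)\le\Lambda^2/(16\kappa)$.

Thus $V$ falls below $\eta/4$ after $C\log(1/\eta)$ doublings of $\kappa$, and some $\kappa$ satisfies $V(\kappa)-V(2\kappa)\ge c\eta/\log(1/\eta)$. The maximizing chord for this $\kappa$ attains the concave envelope of $w(r)-\kappa r^2$ at $s$. As in (1), $[a,b]$ has depth

$$\kappa(b-a)^2\ge\kappa(s-a)(b-s)\ge V(\kappa)-V(2\kappa).\qquad\square$$

We now turn intervals into reward distributions. Take $m$ disjoint intervals $[a_j,b_j]$ with increments $\Delta_j>0$, depths $\delta_j$ and a common constant $\Lambda$. Order them so that $a_0:=1>b_1>a_1>b_2>\dots>a_m$.

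For $y\in[0,1/m)^m$, consider the distribution that has

- a *fixed atom* of mass $a_{j-1}-b_j$ at $(j-1)/m$ for each $j$, and one of mass $a_m$ at $1$;
- a *movable atom* of mass $b_j-a_j$ at $(j-1)/m+y_j$ for each $j$.

On the block $[\frac{j-1}m,\frac jm)$, its survival function equals $b_j$ for a length $y_j$ and then equals $a_j$. Its value is therefore $\rho_0+\sum_j\Delta_jy_j$, where $\rho_0=\frac1m\sum_jw(a_j)$.

Partition the intervals into groups. A group consists of $l\ge0$ *leading* intervals of positive depth and one *balancing* interval $j_0$. We require $\delta_{j_0}\ge-\eta\Delta_{j_0}$ for some $\eta\in[0,1/2]$ that is at most half the depth of each leading interval of the group.

Let $n$ be the total number of leading intervals, and let them index the coordinates of $\theta\in[0,1]^n$. Within each group set

$$h=\frac{\min_j\Delta_j}{(l+2)m},\qquad y_j=\frac{h(1+\theta_j)}{\Delta_j}\quad(j\text{ leading}),\qquad y_{j_0}=\frac h{\Delta_{j_0}}\Big(1+\sum_{j\text{ leading}}(1-\theta_j)\Big).\tag{8}$$

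Then $0<y_j<1/m$ for all $j$. The group contributes $(2l+1)h$ to $\sum_j\Delta_jy_j$, whatever $\theta$ is. Let $H$ be the sum of these contributions.

Write $S_\theta$ for the resulting survival function, and $S_\circ$ for the one with $y=0$. Thus $S_\theta\ge S_\circ$, and $\rho(S_\theta)=v:=\rho_0+H$ for every $\theta$. We call this family a *ridge of dimension $n$*.

Let $\lambda$ be the minimum of $\delta_jh/(2\Delta_j)$ over the leading intervals, with $\lambda=1$ if $n=0$. For a random vector $Y$ with law $\nu$ and an independent copy $Y'$, put

$$G(Y)=G(\nu)=\tfrac12\mathbb E\|Y-Y'\|_1=\sum_j\int P(Y_j>r)\big(1-P(Y_j>r)\big)\,dr.$$

The first expression is a seminorm in $Y$. The second shows that $G$ is concave in $\nu$.

**Lemma 4.** *Let $\nu$ be a law on $[0,1]^n$, and let $S_\nu=\int S_\theta\,d\nu$. For $\tau\in[0,1]$ and $\varepsilon\ge0$,*

$$\rho\big(\tau S_\circ+(1-\tau)S_\nu+\varepsilon\big)\le v-\tau H/2-(1-\tau)\lambda G(\nu)+\Lambda\varepsilon.$$

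*Proof.* Let $Y=0$ with probability $\tau$. Otherwise let $Y$ be given by (8) with $\theta\sim\nu$. At the point $(j-1)/m+r$ of block $j$, the mixture equals $a_j+t(b_j-a_j)$, where $t=P(Y_j>r)$. Integrating (7) bounds the left side by

$$v-\tau H-\sum_j\delta_jG(Y_j)+\Lambda\varepsilon.$$

Within a group, $\sum_j\Delta_jY_j$ equals $0$ with probability $\tau$ and $(2l+1)h$ otherwise. The seminorm property and $\Delta_j\le1$ give

$$-\delta_{j_0}G(Y_{j_0})\le\eta\Delta_{j_0}G(Y_{j_0})\le\frac\tau2(2l+1)h+\sum_{j\text{ leading}}\frac{\delta_j}2G(Y_j).$$

For leading $j$, concavity gives $G(Y_j)\ge(1-\tau)(h/\Delta_j)G(\theta_j)$. Summing over the groups proves the claim. $\square$

**Lemma 5.** *Fix a ridge, and let $\gamma$ be the least mass of a fixed atom. Put $\Gamma=3(\Lambda+1)\varepsilon$ and $\tau=2\Gamma/H$, and suppose that $\tau\le1$. Let $\Theta\subset[0,1]^n$ be a finite nonempty set with pairwise $\ell_1$-distances at least $4\Gamma/\lambda$. Then, for $B\ge6$ and $L=\lfloor B^2/16\rfloor$,*

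$$N_w(\varepsilon,B)\ge L|\Theta|\max\Big\{\frac14,\ \frac{\gamma}{8\tau^2}\Big\}.$$

*Proof.* We use MDPs with one decision, in which the agent pulls an arm and observes only its reward. The *reference model* has two kinds of arms:

- for each pair $\theta\ne\theta'$ in $\Theta$, a *midpoint arm* with survival function $(S_\theta+S_{\theta'})/2$;
- for each $\theta\in\Theta$, $L$ *copies* with survival function $S_\theta^-=(1-\tau)S_\theta+\tau S_\circ$.

Each MDP of our class is obtained by *planting* one copy, that is, by changing its survival function from $S^-_\theta$ to $S_\theta$.

*Step 1: the class is $B$-learnable.* The laws of $S_\theta$ and $S_\theta^-$ have total variation distance $\sigma=\tau\sum_j(b_j-a_j)$. This distance is attained by the event that the reward is not a multiple of $1/m$.

Let $\omega=\log(K/\xi)$. By Hoeffding's inequality, $n_1=\lceil2\omega/\sigma^2\rceil\le4\omega/\sigma^2$ pulls of a copy decide whether it is planted, with error probability at most $\xi/K$.

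Call $\theta$ a *candidate* for a utility $u$ if the expected utility under $S_\theta$ exceeds that of every arm in the reference model. A utility has at most one candidate. Indeed, if there were two, their midpoint arm would be at least as good as the worse of them.

Let $A=2\sqrt{LK\omega}$. The learner *activates* $\theta$ once it has been the candidate in more than $A/\sigma$ episodes, counting the current one. From then on, it treats each copy of $\theta$ as planted, unless the next $n_1$ pulls of that copy indicate otherwise. It treats all other arms as in the reference model. In each episode it pulls the arm that is best for $u_t$ under these beliefs.

At most $K$ tests are started, so all completed tests are correct with probability at least $1-\xi$. On this event, regret has two sources.

- Before the planted $\theta$ is activated, the best true value can exceed the best believed value. It does so by at most $\sigma$, and only when this $\theta$ is the candidate. The total is at most $A$.
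- The pulled arm can be overvalued, by at most $\sigma$. This happens at most $Ln_1$ times for each active $\theta$, and at most $K\sigma/A$ points become active.

So the regret is at most $A+4LK\omega/A=4\sqrt{LK\omega}\le B\sqrt{K\omega}$, which is (1).

*Step 2: an $\varepsilon$-optimal policy identifies the planted copy.* Suppose that a policy puts mass $p_1$ on midpoint arms and $p_2$ on unplanted copies. Its survival function has the form $\tau p_2S_\circ+(1-\tau p_2)S_\nu$.

The uniform law on two points of $\Theta$ has $G\ge\Gamma/\lambda$. By concavity, $(1-\tau p_2)G(\nu)\ge p_1\Gamma/\lambda$. Lemma 4 now gives

$$\rho(S^\pi+\varepsilon)\le v-(p_1+p_2)\Gamma+\Lambda\varepsilon.$$

Since $\rho^*\ge v$, condition (2) forces $p_1+p_2\le1/3$.

*Step 3: change of measure.* Consider an algorithm that succeeds with $N$ episodes. Index the $J=L|\Theta|\ge2$ copies by $i$. Let $P_i$ be the law of the interaction when $i$ is planted, and $P_0$ its law in the reference model. Let $E_i$ be the event that the output puts mass at least $2/3$ on $i$. These events are disjoint, and $P_i(E_i)\ge3/4$. Therefore

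$$\frac1J\sum_i\|P_i-P_0\|_{TV}\ge\frac34-\frac1J\ge\frac14.\tag{9}$$

Let $N_i$ be the expected number of pulls of $i$ under $P_0$. The laws $P_i$ and $P_0$ agree until $i$ is pulled, so their distance is at most $N_i$. By (9), $N\ge J/4$.

The law of $S_\circ$ is carried by the fixed atoms. Hence the $\chi^2$-divergence of the law of $S_\theta^-$ from that of $S_\theta$ is at most $\tau^2/\gamma$. The chain rule gives $KL(P_0\|P_i)\le N_i\tau^2/\gamma$. By the Pinsker and Jensen inequalities, the left side of (9) is at most $\sqrt{N\tau^2/(2\gamma J)}$. Thus $N\ge\gamma J/(8\tau^2)$. $\square$

### 5.3 Main Results

**Theorem 1.** *Let $w$ be any distortion. If $d=d(w)<\infty$, then for all $B\ge6$ and all sufficiently small $\varepsilon$,*

$$cB^2\varepsilon^{-2-d}\le N_w(\varepsilon,B)\le CB^2\varepsilon^{-2-d}\log^2(B/\varepsilon),$$

*and Algorithm 1 attains the upper bound. If $d(w)=\infty$ and $B\ge6$, then $N_w(\varepsilon,B)$ grows faster than every power of $1/\varepsilon$.*

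*Proof.* The upper bound follows from Lemmas 1 and 2(1). For the lower bound, we build a ridge with a single group.

- If $w$ is a step function with $k$ jumps, Lemma 3(1) gives $k$ disjoint intervals of positive depth. Use one of them for balancing, so that $n=k-1=d$.
- If $w$ has $k<\infty$ kinks and is not a step function, take $k$ disjoint intervals of positive depth outside $I^*$. Then choose a balancing interval by Lemma 3(2), with $\eta$ small enough. Here $n=k=d$.
- If there are infinitely many kinks, the first construction works for every $n$.

The numbers $\lambda,H,\Lambda,\gamma$ do not depend on $\varepsilon$. A grid of spacing $4\Gamma/\lambda$ gives $|\Theta|\ge c\varepsilon^{-n}$, and $\tau$ is a constant multiple of $\varepsilon$. Lemma 5 yields $N_w(\varepsilon,B)\ge cB^2\varepsilon^{-2-n}$, where $c$ depends on $w$ and $n$. $\square$

We have $d(w)=0$ exactly when $w$ is concave or $\rho$ is a single quantile. A concave distortion satisfies $w(s)\ge s$, so it values every reward at least at its mean. Hence, *among distortion risk measures that ever penalize risk, the quantile criterion of [1] is the only one with the sample complexity exponent of the mean.*

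**Theorem 2.** *Fix $B\ge6$, and let the constants depend on $B$. For all sufficiently small $\varepsilon$:*

1. *Under A1 and A2,* $\;c\,\varepsilon^{-1/2}\le\log N_w(\varepsilon,B)\le C\varepsilon^{-1/2}$.
2. *Under A3,* $\;c\,k_w\big(C\varepsilon\log\frac1\varepsilon\big)-C\le\log N_w(\varepsilon,B)\le C\,k_w(\varepsilon/4)\log\frac1\varepsilon$.

*Proof.* The upper bounds follow from Lemmas 1 and 2.

Suppose that there are $2n$ disjoint intervals of depth $\delta>0$ with a common constant $\Lambda$. Group them in pairs, and let the interval with the smaller increment lead. Since $\Delta_j\ge\delta$, (8) gives

$$\lambda=\frac{\delta}{12n},\qquad H\ge\frac\delta2.\tag{10}$$

A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{0,1\}^n$. So a greedy choice gives a set $\Theta$ with pairwise distances at least $n/4$ and $|\Theta|\ge e^{n/8}$. If $\delta\ge576(\Lambda+1)\varepsilon$, the hypotheses of Lemma 5 hold, and $N_w(\varepsilon,B)\ge e^{n/8}/2$.

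Under A2, fix a compact interval inside the region where $w''>0$. It contains $2n$ disjoint intervals of length $c/n$. They have depth $c/n^2$, with $\Lambda$ independent of $n$. We may therefore take $n$ of order $\varepsilon^{-1/2}$.

Under A3, apply Lemma 3(3) with $\eta=C\varepsilon\log(1/\varepsilon)$ and $C$ large. $\square$

## 6. Computation Complexity

In the *planning problem* for a fixed $w$, the input is $\varepsilon$ and a finite MDP $\mathcal M$, listed stage by stage with rational data. Its description has length $|\mathcal M|$. The output is the table of action probabilities of an $\varepsilon$-optimal policy with finite memory.

Since $w$ is an arbitrary real function, an algorithm may read advice that depends only on $w$ and $\varepsilon$. The length of the advice counts toward the running time. Accordingly, we use the non-uniform forms of three standard hypotheses [25, 26, 27]. Here $V$ denotes the number of variables.

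- **ETH:** For some $c>0$, 3-SAT cannot be decided in time $O(2^{cV})$.
- **SETH:** For every $c<1$, there is a $k$ such that $k$-SAT cannot be decided in time $O(2^{cV})$.
- **Gap-ETH:** For some $c>0$ and $D$, time $O(2^{cV})$ does not suffice to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least $cV$ clauses, even if each variable occurs at most $D$ times.

**Theorem 3.**

1. *If $d=d(w)<\infty$, planning takes time $\varepsilon^{-d}\operatorname{poly}(|\mathcal M|,1/\varepsilon)$, where the degree of the polynomial does not depend on $w$. If also $d\ge2$ and $w$ is not a step function, SETH excludes time $O((|\mathcal M|+1/\varepsilon)^{d-\eta})$ for every $\eta>0$.*
2. *If $d(w)=\infty$, ETH excludes time $\operatorname{poly}(|\mathcal M|,1/\varepsilon)$.*
3. *Under A1, planning takes time $2^{O(\varepsilon^{-1/2})}\operatorname{poly}(|\mathcal M|)$. Under A2, Gap-ETH excludes time $2^{o(\varepsilon^{-1/2})}\operatorname{poly}(|\mathcal M|)$.*

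*The lower bounds hold for MDPs in which the agent makes two decisions.*

*Proof of the upper bounds.* Let $T$ be the horizon. Round each reward down to a multiple of $1/(MT)$, which changes every value by at most $1/M$. Add the accumulated reward to the state. Every policy has the same state-action marginals as some randomized Markov policy of this augmented MDP [24, Theorem 5.5.1]. So the vectors $x^\pi$ form a linear image of its occupancy polytope, which has polynomial size.

Take the sheets of Lemma 2, and extend each $\phi_i$ as a constant beyond $1$. At every multiple $s$ of $1/M$ in $[\ell_i-1/M,1]$, round $\phi_i(s+1/M)$ up to a multiple of $1/M$. Let $\tilde\phi_i$ be the concave envelope of these points. Monotonicity and concavity of $\phi_i$ give

$$\tilde\phi_i\ge\phi_i\ \text{ on }[\ell_i,1],\qquad\tilde\phi_i(s)\le w(s+1/M)+1/M.$$

These tables are the advice. For each sheet, maximize $\frac1M\sum_i\tilde\phi_i(x^\pi_i)$ by linear programming, and return the best solution. By adequacy and (3), it is $O(\varepsilon)$-optimal. Rescaling $\varepsilon$ finishes the argument.

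*Proof of the lower bounds.* Take a ridge of dimension $n$ in which every group has exactly one leading interval. The two movable atoms of group $i$ then depend only on $\theta_i$. Let $m_i$ be their total mass.

Take a CNF formula in which every variable occurs. As in [28], split its variables into $n$ nonempty parts of size at most $s$. Encode the assignments of each part by distinct multiples of $2^{-s}$ in $[0,1]$. Let $D_i$ be the number of clauses that meet part $i$, and let $D=\max_iD_i$. An episode proceeds as follows.

1. With the masses of the fixed atoms, the episode ends with the corresponding rewards. Otherwise a clause $e$ and a part $i$ that meets it are drawn, each such pair having probability $m_i/D_i$.
2. The agent sees only $e$, and names a part $j$ that meets $e$.
3. The agent sees $i$, and names an assignment $\theta_i$ of part $i$. If $i=j$, only assignments that satisfy $e$ are available.
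4. The reward is the position, given $\theta_i$, of one of the two movable atoms of group $i$. The atom is drawn in proportion to its mass.

This is a fully observed MDP, because $i$ can be drawn from its conditional law given $e$ after the first decision.

Given a policy, let $\nu_i$ be the law of the named assignment conditional on $i$. The survival function of the policy is $S_\nu$, where $\nu$ is the product of the $\nu_i$.

Suppose that the formula is satisfiable. Following a satisfying assignment gives a single $S_\theta$, so $\rho^*\ge v$. By Lemma 4, every $\varepsilon$-optimal policy then has $\lambda G(\nu)\le(\Lambda+1)\varepsilon$.

To obtain rational data, round all interval endpoints upward by less than $\varepsilon$, preserving their order. The laws $\nu_i$ do not change, and the new survival function lies between $S_\nu$ and $S_\nu+\varepsilon$. Then round the rewards upward within $[0,1]$ by less than $\varepsilon$, which raises each value by at most $\varepsilon$. We still have $\rho^*\ge v$, and the bound becomes

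$$\lambda G(\nu)\le2(\Lambda+1)\varepsilon.\tag{11}$$

Let $\theta_i^*$ be a most likely assignment under $\nu_i$, and put $\eta_i=1-\nu_i(\theta_i^*)$. Two independent draws from $\nu_i$ differ with probability at least $\eta_i$. Hence $G(\nu)\ge2^{-s-1}\sum_i\eta_i$.

Suppose that $\theta^*$ violates a clause $e$. Whenever this clause is drawn and $i=j$, the named assignment differs from $\theta_i^*$. Since $i$ and $j$ are independent given $e$,

$$\sum_{i\text{ meeting }e}P(\theta_i\ne\theta_i^*\mid e,i)\ge\sum_{i\text{ meeting }e}P(j=i\mid e)=1.$$

Conditional on $i$, the clause is uniform among $D_i$ clauses. Summing over the violated clauses and using (11), we find that their number is at most

$$\sum_iD_i\eta_i\le4(\Lambda+1)\,D\,2^s\,\varepsilon/\lambda.\tag{12}$$

For parts 1 and 2, $n$ is a constant and $s=\lceil V/n\rceil$. Choose $1/\varepsilon=2^s\operatorname{poly}(V)$ so that (12) is below one. Then $|\mathcal M|+1/\varepsilon\le2^{V/n}\operatorname{poly}(V)$, and checking $\theta^*$ decides satisfiability. The digits of the ridge serve as advice.

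- In part 1, take $n=d$, with $d$ balancing intervals from Lemma 3(2). An exponent below $d$ would contradict SETH.
- In part 2, Lemma 3(1) supplies $2n$ disjoint intervals of positive depth for every $n$. Polynomial time would decide 3-SAT in time $O(2^{CV/n})$ for every $n$, with $C$ independent of $n$. This contradicts ETH.

For part 3, take $n=V$ and $s=1$, and use the ridge from the proof of Theorem 2. By (10), $\lambda\ge cV^{-3}$, while $\Lambda$ and $D$ are bounded. With $\varepsilon=c'V^{-2}$, the bound (12) is at most $Cc'V$. For small $c'$, counting the clauses violated by $\theta^*$ solves the gap problem. Time $2^{o(\varepsilon^{-1/2})}\operatorname{poly}(|\mathcal M|)=2^{o(V)}$ would contradict Gap-ETH. $\square$

## 7. Conclusion

We have classified distortion risk measures by their cost relative to mean-based RL. One algorithm works with any no-regret learner and attains the optimal exponent $2+d(w)$ whenever it is finite. The same number separates the distortions that admit fully polynomial planning from those that, under ETH, do not. The quantile criterion of QPO combines with such learners at only logarithmic extra cost, whereas every other distortion that penalizes risk costs at least a further factor of $1/\varepsilon$ in the worst case.

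The logarithmic factors in Theorems 1 and 2(2) remain open. It would also be useful to find conditions on an MDP under which most targets need not be examined.
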